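\documentclass[10pt,journal,letterpaper,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newenvironment{pf}{\begin{IEEEproof}}{\end{IEEEproof}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cA}{\mathcal A}
\newcommand{\cN}{\mathcal N}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\one}{\mathbf 1}
\newcommand{\nm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Div}{div}
\title{A One-Third Damping Threshold and Heavy Tails in\\a Family of Randomly Forced Quadratic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The system $\dot x=-Dq(x)^\top y$, $\dot y=2q(x)-y$, with $d$ undamped and $m$ damped modes, is globally asymptotically stable for almost every homogeneous quadratic map $q$ exactly when at least half of its modes are damped. Under nondegenerate additive white noise, isotropic in each block, it has a stationary law for almost every $q$ exactly when more than one third are damped. Existence follows from an entropy balance and needs no linear instability of the undamped equilibria. If $q$ has nonzero roots, all regular and free of three-wave resonance, the integer $d-2m$ governs the energy. Negative values give stationary tails $\Pr(\nm z>R)\sim cR^{d-2m}$, while positive values give linear heating with a chi-squared limit. Nonresonance cannot be omitted: two resonant, strongly coupled damped modes can sustain a stationary law for arbitrarily large $d$, despite a cone of equilibria. Deciding whether a stationary law exists is coNP-hard.
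\end{abstract}

\section{Introduction}
When random forcing reaches the undamped modes of a fluid model, a statistical steady state requires the nonlinearity to carry the injected energy to damped modes \cite{BL}. Bhattacharjee \cite{Bh} studies the family $\dot x=-Dq(x)^\top y$, $\dot y=2q(x)-y$, in which one homogeneous quadratic map $q:\R^d\to\R^m$ governs this transfer. Its origin is globally asymptotically stable (GAS) if and only if $q$ has no nonzero root. Otherwise the roots form a cone of equilibria that store arbitrarily large energy without loss.

For independent standard Brownian motions $W$ in $\R^d$ and $W'$ in $\R^m$, and fixed $\sigma>0$, we consider
\begin{equation}\label{eq:sde}
 dx=-Dq(x)^\top y\,dt+dW,\qquad dy=(2q(x)-y)\,dt+\sigma\,dW'.
\end{equation}
Any other positive amplitude of $W$ reduces to one by rescaling the state, $q$ and $\sigma$. Noise can push the state outward along the cone, where the damping does not act. We ask how many modes must be damped for a stationary law to exist.

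\subsection{Related work}
Bedrossian and Liss \cite{BL} construct stationary laws for partially damped quadratic systems whose conservative dynamics expel trajectories from the undamped subspace. Their Theorem~1.1 covers the GAS members of \eqref{eq:sde}. At undamped equilibria, their criteria require an unstable eigenvalue or a Jordan block. Neither occurs at a regular root of $q$, where the linearized conservative flow is bounded. Bedrossian, Blumenthal, Callis and Liss \cite{BBCL} prove existence for generic Euler-type nonlinearities when more than one third of the modes are damped. Their equilibria are exponentially unstable, all moments are finite, and they expect the fraction to be removable. Our family lies outside their generic set. We obtain the same fraction by a different mechanism, and its sharpness here implies nothing for their class.

Sharp conditions for existence are known in low dimension, for a degenerately damped Lorenz system \cite{FGH} and for two coupled oscillators \cite{Ha}. Hu \cite{Hu} derives a damped Bessel limit along a half-line of stable equilibria in the plane, and Katzenberger \cite{Ka} treats diffusions held near a manifold by a large drift.

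Several tools are borrowed. The cross term $y^\top q(x)$ and the Boolean root encoding come from \cite{Bh}. Correctors for fast oscillations follow \cite{HM,Ha}, and the recurrence tests are of Lamperti type \cite{La}. The relations among entropy, Fisher information and variance are classical \cite{St}; see \cite{Ch} for mechanical systems and \cite{BBP} for identities between Fisher information and volume contraction. Explosive three-wave resonance is known from plasma physics \cite{CRS}.

\subsection{Contributions}
We prove that system~\eqref{eq:sde} has a stationary law for almost every $q$ if and only if $m>(d+m)/3$ (Theorem~\ref{thm:third}). Existence requires only that $Dq$ have rank $m$ at nonzero roots (Theorem~\ref{thm:exist}). The corresponding threshold for GAS is one half (Lemma~\ref{lem:generic}). Informally, each unit of energy drawn from a displacement normal to the cone takes a second unit from the root itself, so one damped mode absorbs the forcing of two undamped modes.

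For nonresonant $q$ with nonzero roots, we determine the long-time behavior of the energy in every dimension. The stationary tail exponent, the heating law and the boundary of transience depend only on $d-2m$ (Theorems~\ref{thm:tails} and~\ref{thm:heat}). An explicit example shows that resonance can overturn this classification (Theorem~\ref{thm:res}). Deciding existence is coNP-hard, as is deciding finiteness of the mean energy when existence is guaranteed (Theorem~\ref{thm:hard}).

\subsection{Preliminaries and notation}
We write $q(x)=(x^\top Q_ix)_{i=1}^m$ with real symmetric $Q_i$; ``almost every'' refers to Lebesgue measure on these tuples. The root cone is $Z=q^{-1}(0)$, and $\Lambda$ is the set of unit roots. The map $q$ is \emph{regular} if $Dq(\theta)$ has rank $m$ for every $\theta\in\Lambda$. It is \emph{nonresonant} if it is regular and, for every $\theta\in\Lambda$, the singular values of $Dq(\theta)$ satisfy
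\[
 \omega_i\ne\omega_j+\omega_k\qquad(1\le i,j,k\le m,\ \text{repeats allowed}).
\]
Both conditions are vacuous under GAS, which always refers to the unforced system.

We set $z=(x,y)$, $X=\nm x^2$, $Y=\nm y^2$, $\rho=X+Y$, and
\[
 \delta=d-2m,\qquad c_0=m(1+\sigma^2/2).
\]
Constants $c,C>0$ may depend on $q$, $\sigma$, the initial law and the exponents in use. We fix a smooth nonincreasing function $\eta$, equal to one on $(-\infty,1]$ and zero on $[2,\infty)$. With $F$ the drift in \eqref{eq:sde}, we define
\[
 \cL=F\cdot\nabla+\tfrac12\Delta_x+\tfrac{\sigma^2}2\Delta_y,\qquad
 \Gamma(f,g)=\nabla_xf\cdot\nabla_xg+\sigma^2\nabla_yf\cdot\nabla_yg,
\]
and $\Gamma(f)=\Gamma(f,f)$. Then $\cL(fg)=f\cL g+g\cL f+\Gamma(f,g)$ and $\cL\phi(f)=\phi'(f)\cL f+\frac12\phi''(f)\Gamma(f)$. Since $Dq(x)x=2q(x)$,
\begin{equation}\label{eq:energy}
 \cL\rho=d+m\sigma^2-2Y.
\end{equation}
Hence $\cL\rho^j\le C\rho^{j-1}$ for integers $j\ge1$, and solutions do not explode.

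Initial laws are assumed to have all moments, so $\E\rho(z_t)^j\le C(1+t)^j$. We denote by $\mu_T$ the average over $t\in[0,T]$ of the law of $z_t$. For smooth $f$ whose derivatives of order at most two grow polynomially, Dynkin's formula reads
\begin{equation}\label{eq:dynkin}
 T\mu_T(\cL f)=\E f(z_T)-\E f(z_0).
\end{equation}

A \emph{stationary law} is an invariant probability measure. We use the following facts about nonexplosive elliptic diffusions with smooth coefficients \cite[Chs.~3--4]{Kh}. There is at most one stationary law $\pi$. If it exists, it has full support and $\mu_T\to\pi$ weakly. If not, the $\mu_T$-mass of every compact set tends to zero. The process is either \emph{recurrent}, hitting every ball almost surely from every state, or \emph{transient}, with $\nm{z_t}\to\infty$ almost surely. For recurrence it suffices to check one ball.

\section{Root cones and confinement}
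For $d>m$, our basic example uses $x=(h,s,v)\in\R^{d-m}\times\R\times\R^{m-1}$ and parameters $\lambda,\beta>0$:
\begin{equation}\label{eq:example}
 q(x)=\lambda\bigl(s^2-\nm h^2-\tfrac12\nm v^2,\ \beta sv\bigr).
\end{equation}
Its nonzero roots satisfy $v=0$ and $\nm h=|s|>0$. There the rows of $Dq$ are orthogonal, with lengths $2\sqrt2\lambda|s|$ and $\beta\lambda|s|$. The map is therefore regular, and nonresonant whenever $\beta\notin\{\sqrt2,4\sqrt2\}$.

\begin{lem}[Genericity]\label{lem:generic}
Regular maps form an open set of full measure. For $d>m$, nonresonant maps with a nonzero root form a nonempty open set. Almost every $q$ gives GAS if and only if $m\ge d$.
\end{lem}
\begin{pf}
The map $(Q_1,\dots,Q_m,x)\mapsto q(x)$ is a submersion for $x\ne0$, as varying $Q_i$ along $xx^\top$ shows. Parametric transversality makes almost every $q$ regular. The pairs $(q,\theta)$ in which the unit root $\theta$ is singular form a closed set, as do those in which it is singular or resonant. Their projections along the compact sphere are closed, proving openness. Regular roots persist under perturbation, and \eqref{eq:example} gives nonemptiness. Finally, $Dq(\theta)\theta=0$ at a root, so a regular nonzero root requires $m<d$.
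\end{pf}

For regular $q$, we measure the departure from the equilibria by
\[
 H=\dist(x,Z)^2+Y/2.
\]
If $\Lambda\ne\emptyset$, the tubular neighborhood theorem and homogeneity give a cone $U=\{\dist(x,Z)<\epsilon_0\nm x\}$ on which the nearest root $p=p(x)$ is unique and smooth. We decrease $\epsilon_0$ so that this also holds on a larger such cone. With $r=\nm p$, $\theta=p/r$ and $\xi=x-p$, polar decomposition gives
\[
 J=Dq(p)=r\,\Omega(\theta)N(\theta),\qquad \Omega=\Omega^\top\succ0,\qquad NN^\top=I_m,
\]
where $\Omega$ and $N$ are smooth on $\Lambda$. The normal coordinates are $a=N\xi\in\R^m$ and $w=(a,y)$. Thus $\xi=N^\top a$, $X=r^2+\nm a^2$, $H=\nm a^2+Y/2$, and
\begin{equation}\label{eq:taylor}
 q(x)=J\xi+q(\xi),\qquad Dq(x)=J+Dq(\xi).
\end{equation}
By homogeneity, $p$, $\xi$ and $a$ have bounded first derivatives and second derivatives $O(1/r)$. Evaluating the first derivatives on $Z$ yields
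\begin{equation}\label{eq:frames}
 D\xi=N^\top N+O(\nm a/r),\qquad Da=N+O(\nm a/r).
\end{equation}
At large $r$, the normal coordinates oscillate rapidly under the vector field
\[
 \cA=2(\Omega a)\cdot\nabla_y-(\Omega y)\cdot\nabla_a,
\]
which acts at fixed $\theta$ and satisfies
\begin{equation}\label{eq:A}
 \cA H=0,\qquad \cA(\Omega^{-1}a)=-y,\qquad \cA(y^\top\Omega^{-1}a)=2\nm a^2-Y.
\end{equation}

\begin{lem}[Normal oscillation]\label{lem:normal}
Let $q$ be regular with a nonzero root. Let $P(\theta,w)$ be smooth, and either compactly supported or polynomial of degree at most three in $w$. For $x\in U$ and $r\ge\max(1,\nm w)$,
\begin{align}
 \cL H&=c_0-Y-2y^\top q(\xi)+O(\nm a/r),\label{eq:LH}\\
 \cL(P/r)&=\cA P+O\bigl((1+H)^2/r\bigr),\qquad \nabla(P/r)=O\bigl((1+H)/r\bigr).\label{eq:LP}
\end{align}
\end{lem}
\begin{pf}
Since $\nabla_xH=2\xi$, equation~\eqref{eq:taylor} gives
\[
 F\cdot\nabla H=-2y^\top(J\xi+2q(\xi))+2y^\top(J\xi+q(\xi))-Y=-2y^\top q(\xi)-Y.
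\]
The second-order terms equal $\Div\xi+m\sigma^2/2$, so \eqref{eq:frames} proves \eqref{eq:LH}.

The root $p$ is constant along normal directions, so $Dp\,J^\top=0$ and $Da\,J^\top=r\Omega$. Along the drift $F$, therefore,
\[
 \dot p=O(H),\qquad \dot w=r(-\Omega y,\,2\Omega a)+O(1+H).
\]
The leading part of $\dot w$ contributes $\cA P$. As a function of $(p,w)$, the ratio $P/r$ is $O((1+\nm w)^3/r)$. Each $w$-derivative divides this bound by $1+\nm w$, and each $p$-derivative divides it by $r$. The chain rule bounds the gradient and all remaining terms as stated.
\end{pf}

A normalized version of the cross term in \cite{Bh} keeps the process near the cone on average.

\begin{lem}[Confinement]\label{lem:confine}
For regular $q$ and small $\epsilon>0$, the function $S=1+\rho-\epsilon\,y^\top q(x)/(1+X)$ satisfies $S\ge(1+\rho)/2$, $S/\rho\to1$ at infinity, and
\begin{equation}\label{eq:S}
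 |\cL S|\le C(1+H),\qquad \Gamma(S)\le CS,\qquad \cL S^{k+1}\le S^k(C-cH)\quad(k\ge0).
\end{equation}
Hence $\sup_{T\ge1}\mu_T(H)<\infty$. Under GAS, a stationary law exists and has all moments.
\end{lem}
\begin{pf}
Regularity makes $\nm{q(x)}$ comparable to $\nm x\dist(x,Z)$. Near $Z$ this follows from \eqref{eq:taylor}, and elsewhere from compactness of the sphere. For $g=q/(1+X)$, the functions $g$, $Dg$, $Dg\,Dq^\top$ and $\Delta g$ are bounded. Consequently
\[
 \cL(y^\top g)=2\nm q^2/(1+X)+O(1+Y),
\]
and the first term lies between $c(\dist(x,Z)^2-1)$ and $C\dist(x,Z)^2$. Combining this with \eqref{eq:energy} gives \eqref{eq:S} for $k=0$. The chain rule gives the other exponents, and \eqref{eq:dynkin} bounds $\mu_T(H)$. Under GAS we have $H\ge\rho/2$, so $\cL S^k\le C-cS^k$ for $k\ge1$. Every moment of $\mu_T$ is then bounded, which gives the last claim.
\end{pf}

\section{Entropy balance and stationary laws}\label{sec:entropy}
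Without a stationary law, the averaged state escapes along the cone while its normal coordinates remain tight.

\begin{lem}[Limit law]\label{lem:limit}
Suppose $q$ is regular, no stationary law exists, and $z_0$ is standard Gaussian. Along some sequence $T\to\infty$, the law of $(\theta,w)$ under $\mu_T$ converges to a probability measure $\nu$ on $\Lambda\times\R^{2m}$, and $\mu_T(y)\to0$. The measure $\nu$ is invariant under the flow of $\cA$, and
\begin{equation}\label{eq:equi}
 2\nu(\nm a^2)=\nu(Y)\le(d+m\sigma^2)/2.
\end{equation}
\end{lem}
\begin{pf}
By Lemma~\ref{lem:confine}, $\Lambda\ne\emptyset$ and $\mu_T(H)$ is bounded. Since $\rho\to\infty$ in $\mu_T$-probability, we have $\mu_T(x\in U)\to1$ and $r\to\infty$ in probability, and $(\theta,w)$ is tight. We take a subsequential limit $\nu$. Fatou's lemma gives $\nu(H)<\infty$, and with \eqref{eq:energy} and \eqref{eq:dynkin} it gives the inequality in \eqref{eq:equi}.

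For compactly supported $P$, we cut off $P/r$ below a large value of $r$ and extend it by zero. The result is smooth and bounded, so \eqref{eq:dynkin} and \eqref{eq:LP} give $\nu(\cA P)=0$. This proves invariance. We now multiply $\Omega^{-1}a$ and $y^\top\Omega^{-1}a$ by $\eta(H/R)$ and let $R\to\infty$. By \eqref{eq:A}, $\nu(y)=0$ and $2\nu(\nm a^2)=\nu(Y)$. Bounded second moments give $\mu_T(y)\to\nu(y)$.
\end{pf}

The drift contracts volume at mean rate $m$. This limits how tightly it can concentrate the normal coordinates against the noise.

\begin{lem}[Entropy bound]\label{lem:entropy}
For every symmetric $m\times m$ matrix $M$ and real $b$, the measure in Lemma~\ref{lem:limit} satisfies
\begin{equation}\label{eq:CR}
 \tr M-\tfrac12\nu(\nm{Ma}^2)+\sigma^2\bigl(bm-\tfrac12b^2\nu(Y)\bigr)\le m.
\end{equation}
\end{lem}
\begin{pf}
Let $f_t$ be the density of $z_t$ and $\mathcal I(t)=\int\Gamma(f_t)/f_t$ its Fisher information. Appendix~\ref{app:entropy} proves
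\begin{equation}\label{eq:fisher}
 \frac1{2T}\int_0^T\mathcal I(t)\,dt\le-\mu_T(\Div F)+\frac{C\log(2+T)}T.
\end{equation}
Since $\Div F=-m-2\sum_iy_i\tr Q_i$ and $\mu_T(y)\to0$, the right side tends to $m$ along the chosen sequence.

Let $u$ and $v$ be smooth bounded fields with bounded derivatives and values in $\R^d$ and $\R^m$. Whenever $\mathcal I(t)<\infty$, integration by parts and Young's inequality give
\[
 \int\Bigl[\Div_xu-\tfrac12\nm u^2+\sigma^2\bigl(\Div_yv-\tfrac12\nm v^2\bigr)\Bigr]f_t\le\tfrac12\mathcal I(t).
\]
For smooth compactly supported $g_1,g_2:\R^m\to\R^m$, we choose $v=g_2(y)$ and $u=N^\top g_1(a)$, the latter cut off below a large value of $r$. By \eqref{eq:frames}, $\Div_xu=(\Div g_1)(a)+O(1/r)$. Averaging in time and passing to the limit yields
\[
 \nu\bigl(\Div g_1-\tfrac12\nm{g_1}^2\bigr)+\sigma^2\nu\bigl(\Div g_2-\tfrac12\nm{g_2}^2\bigr)\le m.
\]
Taking $g_1=\eta(\nm a^2/R)Ma$ and $g_2=\eta(Y/R)by$ gives \eqref{eq:CR} by dominated convergence as $R\to\infty$.
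\end{pf}

The resulting lower bound on dissipation is incompatible with the energy balance when $2m>d$.

\begin{thm}[Existence]\label{thm:exist}
If $q$ is regular and $2m>d$, system~\eqref{eq:sde} has a unique stationary law.
\end{thm}
\begin{pf}
If none exists, we apply \eqref{eq:CR} with $b=2/(2+\sigma^2)$ and $M=2bI_m$. By the equality in \eqref{eq:equi}, its left side is
\[
 (2+\sigma^2)\bigl(bm-\tfrac12b^2\nu(Y)\bigr)=2m-b\,\nu(Y).
\]
Hence $2\nu(Y)\ge2m+m\sigma^2$. The inequality in \eqref{eq:equi} forces $2m\le d$, a contradiction.
\end{pf}

\section{Tails and heating without resonance}\label{sec:tails}
Throughout this section, except in Theorem~\ref{thm:third}, $q$ is nonresonant and has a nonzero root. We first remove the cubic term from \eqref{eq:LH}. On linear forms in $w$, the operator $\cA$ has eigenvalues $\pm\mathrm i\sqrt2\,\omega_j$. On cubic forms, its eigenvalues are sums of three of these, and nonresonance makes every such sum nonzero. Thus there is a cubic form $P_3(\theta,w)$, smooth in $\theta$, with $\cA P_3=2y^\top q(N^\top a)$.

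We use the overlapping regions
\[
 \mathcal T=\{H<4\rho^{1/8}\},\qquad \cD=\{H>\rho^{1/8}\}.
\]
At large $\rho$ in $\mathcal T$, we have $x\in U$, $r^2\sim\rho$ and $(1+H)^2/r=O(\rho^{-1/4})$. There we set $H_1=H+P_3/r$ and $G=1+H_1-y^\top\Omega^{-1}a/(2r)$. Lemma~\ref{lem:normal} and \eqref{eq:A} give
\begin{equation}\label{eq:corrected}
 \cL H_1=c_0-Y+O(\rho^{-1/4}),\qquad \cL G=c_0-H+O(\rho^{-1/4}),
\end{equation}
together with $G=1+H+o(1)$ and $\Gamma(G)\le CG$. The next lemma controls the region $\cD$, where we do not use these expansions.

\begin{lem}[Barrier]\label{lem:barrier}
For every integer $k\ge1$, there is a smooth $V_k\ge0$, with polynomially growing derivatives, such that for large $\rho$
\begin{equation}\label{eq:barrier}
 \cL V_k\le-\rho^k\one_{\cD}+C\rho^{-k},\qquad V_k\le C\rho^{-k}\ \text{ on }Z\times\{0\}.
\end{equation}
Hence $\sup_{T\ge1}\mu_T(\rho^k\one_\cD)<\infty$, and any stationary law satisfies $\pi(\rho^k\one_\cD)<\infty$.
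\end{lem}
\begin{pf}
On $\mathcal T$ we set $\zeta=GS^{-1/8}$. By \eqref{eq:S}, $|\cL S^{-1/8}|\le CGS^{-9/8}$ and $\Gamma(S^{-1/8})\le CS^{-5/4}$. Since $G=O(S^{1/8})$, the product rule and \eqref{eq:corrected} give
\[
 \cL\zeta\le S^{-1/8}(C-G),\qquad \Gamma(\zeta)\le CS^{-1/8}\zeta.
\]
With $\ell=16k+8$, we define $\chi(t)=\int_0^t\ell u^{\ell-1}\eta(u)\,du$. It equals $t^\ell$ on $[0,1]$, is constant on $[2,\infty)$, and satisfies $\chi'\ge0$ and $t\chi''\le\ell\chi'$. We set $\Theta=\chi(\zeta)$ on $\mathcal T$ and $\Theta=\chi(2)$ elsewhere. This is smooth for large $\rho$, because $\zeta>2$ near the boundary of $\mathcal T$. We take $V_k=S^{k+1}\Theta$, cut off at bounded $\rho$. Using $|\Gamma(S^{k+1},\zeta)|\le CS^{k+1/2}$, we obtain
\[
 \cL V_k\le\Theta S^k(C-cH)+S^{k+7/8}\chi'(\zeta)(C-G),
\]
where the last term is absent outside $\mathcal T$.

Both terms are nonpositive when $H$ exceeds a constant $H_0$. On $\cD$ we have $\Theta\ge\chi(1/2)$, so the first term is at most $-\rho^k$. For $H\le H_0$, we have $\zeta\le CS^{-1/8}$, so $V_k$ and both terms are $O(S^{k+1-\ell/8})=O(\rho^{-k})$. This proves \eqref{eq:barrier}. Equation~\eqref{eq:dynkin} gives the bound for $\mu_T$, which passes to $\pi$ because $\cD$ is open.
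\end{pf}

Subtracting $2H_1$ from $\rho$ cancels the dissipation $Y$. What remains is approximately a squared Bessel process of dimension $\delta$.

\begin{lem}[Corrected energy]\label{lem:K}
There is a smooth $K\ge1$, with polynomially growing derivatives and $K/\rho\to1$ at infinity, such that every smooth $\phi$ satisfies
\begin{equation}\label{eq:bessel}
 \bigl|\cL\phi(K)-\delta\phi'(K)-2K\phi''(K)\bigr|\le C\cE\bigl(|\phi'(K)|+K|\phi''(K)|\bigr).
\end{equation}
Here $\cE=K^{-1/4}+K^2\one_\cD$, and $C$ is independent of $\phi$.
\end{lem}
\begin{pf}
We set $K=\rho-2H_1\eta(H\rho^{-1/8})$ for large $\rho$ and extend it smoothly. It suffices to prove $\cL K=\delta+O(\cE)$ and $\Gamma(K)=4K+O(K\cE)$. Both are trivial on compact sets. They hold on $\cD$ because $F=O(\rho)$ and the first two derivatives of $K$ are $O(\rho^{1/2})$. Outside $\cD$, equations~\eqref{eq:energy} and \eqref{eq:corrected} give
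\[
 \cL K=d+m\sigma^2-2c_0+O(\rho^{-1/4})=\delta+O(\rho^{-1/4}).
\]
There $K=X-2\nm\xi^2-2P_3/r$, so $\nabla K=(2(p-\xi),0)+o(1)$. Since $\nm{p-\xi}^2=X$, we obtain $\Gamma(K)=4K+O(K^{1/2})$.
\end{pf}

A Laplace transform turns this approximation into exact tail asymptotics, and also settles the critical case $\delta=0$.

\begin{thm}[Tails]\label{thm:tails}
Let $q$ be nonresonant with a nonzero root. A stationary law $\pi$ exists if and only if $d<2m$. In that case, for some $c_\pi\in(0,\infty)$,
\[
 \pi(\nm z>R)\sim c_\pi R^{\,d-2m}\qquad(R\to\infty).
\]
\end{thm}
\begin{pf}
Theorem~\ref{thm:exist} gives existence for $\delta<0$. We now let $\pi$ be a stationary law, with no assumption on $\delta$.

We first show that $\pi$ has an infinite moment. We choose an integer $j\ge1$ with $\delta+2j-2>0$ and set $\Psi=K^j-V_{j+2}$. By \eqref{eq:barrier} and \eqref{eq:bessel}, $\cL\Psi>0$ outside a compact set, and $\Psi$ is unbounded above on $Z\times\{0\}$. Let $b$ bound $\Psi$ on that compact set. Let $g$ be smooth and convex, with bounded $g',g''$, and vanish exactly on $(-\infty,b]$. Then $\cL g(\Psi)\ge0$, strictly on the nonempty open set $\{\Psi>b\}$. If $\pi$ had all moments, \eqref{eq:dynkin} with initial law $\pi$ would give $\pi(\cL g(\Psi))=0$, contradicting full support.

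Next we study $L(\tau)=\pi(e^{-\tau/K})$ for $\tau\ge1$. If $\phi'(K)=e^{-\tau/K}\eta(K/R)$, then $\phi(K)$ is constant outside a compact set, so $\pi(\cL\phi(K))=0$. Lemma~\ref{lem:barrier} gives $\pi(\cE)<\infty$. Letting $R\to\infty$ in \eqref{eq:bessel} therefore yields
\[
 |\delta L-2\tau L'|\le C\pi\bigl(\cE\,(1+\tau/K)e^{-\tau/K}\bigr).
\]
The region $K<\tau^{9/10}$ contributes $O(\tau^{-k})$ for every $k$. On its complement, $K^{-1/4}(1+\tau/K)\le2\tau^{-1/8}$, while $K^2\one_\cD$ contributes $O(\tau^{-k})$ by Lemma~\ref{lem:barrier}. Thus $u=\tau^{-\delta/2}L$ satisfies
\[
 |u'|\le C\tau^{-9/8}u+C_k\tau^{-k}\qquad\text{for every }k.
\]
By Gr\"onwall's inequality, $u$ is bounded and converges to some $u_\infty\ge0$.

If $u_\infty=0$, integrating from infinity shows that $\bar u(\tau)=\sup_{[\tau,\infty)}u$ satisfies $\bar u\le C\tau^{-1/8}\bar u+C_k\tau^{-k}$ for every $k$. Then $\pi(K>\tau)\le eL(\tau)$ decays faster than every power, which we have excluded. Hence $L(\tau)\sim u_\infty\tau^{\delta/2}$ with $u_\infty>0$. Since $L(\tau)\to0$, we conclude that $\delta<0$.

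Karamata's theorem \cite[Sec.~XIII.5]{Fe} states that a law on $[0,\infty)$ with Laplace transform asymptotic to $c\tau^{-\alpha}$ at infinity gives $[0,t]$ a mass asymptotic to a positive multiple of $t^\alpha$ as $t\downarrow0$. We apply it to $1/K$ and use $K/\rho\to1$.
\end{pf}

We can now count the damped modes needed for generic stationarity.

\begin{thm}[One-third threshold]\label{thm:third}
For all $d,m\ge1$ and $\sigma>0$, system~\eqref{eq:sde} has a stationary law for almost every $q$ if and only if $m>(d+m)/3$. Otherwise, existence fails on a nonempty open set of maps.
\end{thm}
\begin{pf}
The inequality is equivalent to $2m>d$, in which case Lemma~\ref{lem:generic} and Theorem~\ref{thm:exist} apply. If $d\ge2m$, Theorem~\ref{thm:tails} excludes a stationary law on the open set of nonresonant maps with a nonzero root.
\end{pf}

Beyond the threshold, the energy grows like that of $d-2m$ free Brownian modes.

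\begin{thm}[Heating]\label{thm:heat}
Let $q$ be nonresonant with a nonzero root, and let $\delta=d-2m\ge0$. Then $\nm{z_T}^2/T$ converges in distribution, with all moments, to the chi-squared law with $\delta$ degrees of freedom, interpreted as zero when $\delta=0$. The process is recurrent for $\delta\le2$ and transient for $\delta\ge3$.
\end{thm}
\begin{pf}
Equations~\eqref{eq:dynkin} and \eqref{eq:bessel} give, for integers $j\ge1$,
\[
 \E K(z_T)^j=j(\delta+2j-2)\int_0^T\E K(z_t)^{j-1}\,dt+O\bigl(1+T\mu_T(\cE K^{j-1})\bigr).
\]
No stationary law exists, so $\mu_T$ leaves every compact set. Since $\cE\le K^{-1/4}(1+K^3\one_\cD)$, Lemma~\ref{lem:barrier} gives $\mu_T(\cE)\to0$. For $j\ge2$, the same lemma and the moment bounds on $\rho$ give $\mu_T(\cE K^{j-1})=O(T^{j-5/4})$. The error is thus always $o(T^j)$. By induction,
\[
 \E K(z_T)^j/T^j\to\delta(\delta+2)\cdots(\delta+2j-2).
\]
These moments determine the chi-squared law, and $K/\rho\to1$ transfers the limit to $\rho$.

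For $\delta\le2$, equations~\eqref{eq:barrier} and \eqref{eq:bessel} give $\cL(\log\log K+V_2)\le-1/(K\log^2K)$ outside a ball. This function tends to infinity, so optional stopping shows that the ball is hit almost surely. For $\delta\ge3$, the positive function $f=K^{-1/4}+V_2$ satisfies
\[
 \cL f\le-\tfrac14\bigl(\delta-\tfrac52\bigr)K^{-5/4}+O(K^{-3/2})\le0
\]
outside a ball. The probability of hitting that ball from $z$ is then at most $Cf(z)$, which tends to zero along $Z\times\{0\}$. Hence the process is transient.
\end{pf}

\section{Stabilization by resonance}
Theorem~\ref{thm:exist} shows that resonance cannot destroy a stationary law when $q$ is regular and $2m>d$. When $d\ge2m$, resonance can create one.

\begin{thm}[Resonance]\label{thm:res}
Let $m=2$, $d\ge4$, and let $q$ be the map in \eqref{eq:example}. If $\beta\notin\{\sqrt2,4\sqrt2\}$, no stationary law exists for any $\lambda>0$. If $\beta=\sqrt2$, a stationary law exists for all $\lambda>\lambda_0(d,\sigma)$. The root cone is the same in all cases.
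\end{thm}
\begin{pf}
The first claim follows from Theorem~\ref{thm:tails}. For $\beta=\sqrt2$, we suppose that no stationary law exists and take $\nu$ from Lemma~\ref{lem:limit}. The functions $r=(|s|+\nm h)/\sqrt2$, $a_1=(|s|-\nm h)/\sqrt2$ and $a_2=v\operatorname{sgn}s$ have orthonormal gradients, and
\[
 q=\lambda\bigl(2ra_1-\tfrac12a_2^2,\ (r+a_1)a_2\bigr),\qquad \Omega=\lambda\operatorname{diag}(2,1).
\]
With $A_j=a_j+\mathrm iy_j/\sqrt2$, the flow of $\cA$ is the circle action $(A_1,A_2)\mapsto(e^{2\mathrm it}A_1,e^{\mathrm it}A_2)$, up to a constant time change. For smooth compactly supported $P(w)$,
\[
 \cL P=r\cA P+\lambda\cN P+\cL_0P+O(1/r),
\]
where $\cL_0=-y\cdot\nabla_y+\frac12\Delta_a+\frac{\sigma^2}2\Delta_y$ and the vector field $\cN$ is given by
\[
 \cN A_1=-a_2y_2-\mathrm ia_2^2/\sqrt2,\qquad \cN A_2=a_2y_1-a_1y_2+\mathrm i\sqrt2\,a_1a_2.
\]
If $P$ is circle invariant, then $\cA P=0$. Cutting off in $r$ and applying \eqref{eq:dynkin} gives $\nu(\lambda\cN P+\cL_0P)=0$. Invariance of $\nu$ allows us to replace $\cN$ by its circle average $\bar\cN$.

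Averaging keeps only $A_2^2$ in $\cN A_1$, with coefficient $\mathrm i\sqrt2(\frac14-\frac18)$, and only $A_1\bar A_2$ in $\cN A_2$, with coefficient $\mathrm i\sqrt2(-\frac12+\frac14)$. Hence, for $\kappa=\sqrt2/8$,
\[
 \bar\cN A_1=\mathrm i\kappa A_2^2,\qquad \bar\cN A_2=-2\mathrm i\kappa A_1\bar A_2.
\]
We write $n_j=|A_j|^2$ and $B=\operatorname{Im}(A_1\bar A_2^2)$, so $H=n_1+n_2$ and $B^2\le n_1n_2^2$. Then $\bar\cN H=6\kappa B$ and $\bar\cN B=\kappa(n_2^2+4n_1n_2)$. The invariant function $P=B/(1+H)$ therefore satisfies
\[
 \bar\cN P\ge\kappa\,\frac{n_2H+n_2(n_2^2-n_1n_2+4n_1^2)}{(1+H)^2}
 \ge\frac\kappa4\,\frac{n_2H}{1+H}\ge\frac\kappa4\,\frac{n_2^2}{1+n_2},
\]
using $n_2^2-n_1n_2+n_1^2\ge H^2/4$.

The functions $P\eta(H/R)$ have first and second derivatives bounded uniformly in $R\ge1$. By \eqref{eq:equi}, $\nu(H)\le d/2+\sigma^2$. Dominated convergence thus gives $\lambda\nu(\bar\cN P)=-\nu(\cL_0P)\le C_1$, where $C_1$ depends only on $d$ and $\sigma$. On the other hand, \eqref{eq:CR} with $M=\operatorname{diag}(0,4)$ and $b=0$ gives $\nu(n_2)\ge\nu(a_2^2)\ge1/4$. Since $t^2/(1+t)$ is increasing and convex, Jensen's inequality yields $\nu(\bar\cN P)\ge\kappa/80$. Hence $\lambda\le80C_1/\kappa$, and we take this value as $\lambda_0$.
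\end{pf}

\section{Complexity of stationarity}
The Boolean encoding in \cite{Bh} assigns a separate equation to each clause, so its roots are not regular. Collecting the clauses in one equation with slack variables makes the encoding nonresonant and lets us choose $\delta$.

\begin{thm}[Hardness]\label{thm:hard}
Fix $\sigma>0$. For nonresonant maps with rational coefficients, it is coNP-hard under polynomial-time many-one reductions to decide whether system~\eqref{eq:sde} has a stationary law, even if it is otherwise transient. For such maps with $d=2m-1$, a stationary law always exists, and deciding whether $\pi(\rho)<\infty$ is coNP-hard.
\end{thm}
\begin{pf}
We use the NP-complete problem of finding $b\in\{0,1\}^n$ with $b_{j_1}+b_{j_2}+b_{j_3}=1$ for each triple $j$ in a given list \cite{Sc}. For $k\ge1$, $x=(h,s,v)\in\R\times\R^n\times\R^k$ and $\epsilon=1/n$, we define
\[
 q_i=s_i(s_i-\epsilon h)\quad(1\le i\le n),\qquad
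 q_0=\nm v^2-\tfrac14\epsilon^2h^2+\sum_j(s_{j_1}+s_{j_2}+s_{j_3}-\epsilon h)^2.
\]
A root with $h=0$ is zero. At any other root, $s=\epsilon hb$ with $b\in\{0,1\}^n$, and each clause term is an integer multiple of $\epsilon^2h^2$. Thus $q_0=0$ holds exactly when $b$ satisfies every clause and $\nm v=\epsilon|h|/2$. Nonzero roots therefore exist if and only if the instance is satisfiable.

At such a root the clause terms have zero gradient, and
\[
 Dq\,Dq^\top=\epsilon^2h^2\bigl(I_{n+1}+\epsilon^2\hat b\hat b^\top\bigr),\qquad \hat b=(\tfrac12,b_1,\dots,b_n)^\top.
\]
Since $\epsilon^2\nm{\hat b}^2\le2$, all singular values are positive and lie within a factor $\sqrt3<2$ of one another. Every constructed map is therefore nonresonant, with $m=n+1$ and $\delta=k-m$.

Unsatisfiable instances give a stationary law with all moments, by Lemma~\ref{lem:confine}. For $k=m+3$, satisfiable instances give a transient process, by Theorem~\ref{thm:heat}. For $k=m-1$, they give a stationary law with $\pi(\nm z>R)\sim c_\pi/R$, by Theorem~\ref{thm:tails}, so $\pi(\rho)=\infty$. Both constructions take polynomial time.
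\end{pf}

\section{Conclusion}
For system~\eqref{eq:sde}, generic stationarity holds exactly when more than one third of the modes are damped, whereas generic GAS requires one half. Between these thresholds, an open set of systems has unbounded cones of undamped equilibria and still admits a stationary law. For nonresonant maps, the loss of GAS appears in that law as a power tail with integer exponent $2m-d$.

The results assume nondegenerate noise that is isotropic in each block. They do not cover singular roots. For resonant maps with $d\ge2m$, we have given an example and no classification.

\noindent\textbf{Future work.} It remains to determine which resonances create a stationary law, and how the tail exponent changes under anisotropic forcing.

\appendices
\section{The entropy inequality}\label{app:entropy}
We prove \eqref{eq:fisher}. With Gaussian initial data, parabolic regularity and the maximum principle make $f=f_t(z)$ a smooth positive solution of $\partial_tf=\cL^*f$ for $t\ge0$, where $\cL^*$ is the formal adjoint. For $k\ge1$, we use the truncated entropy
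\[
 \Phi_k(s)=\int_0^s\log\frac u{1+u/k}\,du.
\]
As $k\to\infty$, we have $\Phi_k''(s)=k/(s(s+k))\uparrow1/s$ and $s\Phi_k'-\Phi_k=k\log(1+s/k)\uparrow s$. With $\log_-s=\max(-\log s,0)$,
\[
 -s\log_-s-2s\le\Phi_k(s)\le s\log\min(s,k).
\]
The inequality $f\log(g/f)\le g$ for the integrable function $g=(1+\rho)^{-(d+m)}$ gives $f\log_-f\le(d+m)f\log(1+\rho)+g$. Hence $\int|\Phi_k(f_t)|$ is bounded on $[0,T]$. Jensen's inequality and $\E\rho(z_T)\le C(1+T)$ give $\int\Phi_k(f_T)\ge-C\log(2+T)$, uniformly in $k$. Also $\int\Phi_k(f_0)\le0$, since $f_0\le1$.

The chain rule gives
\[
 \partial_t\Phi_k(f)=\cL^*\Phi_k(f)-\tfrac12\Phi_k''(f)\Gamma(f)-k\log(1+f/k)\Div F.
\]
We integrate this against $\eta(\rho/R)$ over $[0,T]\times\R^{d+m}$. By \eqref{eq:energy}, $\cL\eta(\rho/R)$ is bounded uniformly in $R\ge1$ and tends to zero pointwise. The term containing $\cL^*$ therefore vanishes as $R\to\infty$, leaving
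\[
 \frac12\int_0^T\!\!\int\Phi_k''(f)\Gamma(f)\le C\log(2+T)-\int_0^T\!\!\int k\log(1+f/k)\Div F.
\]
As $k\to\infty$, the left side converges monotonically. The last integrand is dominated by the integrable function $f|\Div F|$. Passing to the limit and dividing by $T$ proves \eqref{eq:fisher}.

\begin{thebibliography}{16}
\bibitem{BL}
J.~Bedrossian and K.~Liss, ``Stationary measures for stochastic differential equations with degenerate damping,'' arXiv:2206.02240, 2022.

\bibitem{Bh}
S.~S. Bhattacharjee, ``Dissipation bounds and hardness in globally asymptotically stable quadratic systems,'' arXiv:2610.29512, 2026.

\bibitem{BBCL}
J.~Bedrossian, A.~Blumenthal, K.~Callis, and K.~Liss, ``Existence of stationary measures for partially damped SDEs with generic, Euler-type nonlinearities,'' arXiv:2407.16592, 2024.

\bibitem{FGH}
J.~F\"oldes, N.~E. Glatt-Holtz, and D.~P. Herzog, ``Sensitivity of steady states in a degenerately-damped stochastic Lorenz system,'' arXiv:2009.08429, 2020.

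\bibitem{Ha}
M.~Hairer, ``How hot can a heat bath get?'' \emph{Communications in Mathematical Physics}, vol.~292, 2009.

\bibitem{Hu}
W.~Hu, ``On the long-time behavior of a perturbed conservative system with degeneracy,'' arXiv:1808.01510, 2018.

\bibitem{Ka}
G.~S. Katzenberger, ``Solutions of a stochastic differential equation forced onto a manifold by a large drift,'' \emph{Annals of Probability}, vol.~19, 1991.

\bibitem{HM}
M.~Hairer and J.~C. Mattingly, ``Slow energy dissipation in anharmonic oscillator chains,'' \emph{Communications on Pure and Applied Mathematics}, vol.~62, 2009.

\bibitem{La}
J.~Lamperti, ``Criteria for the recurrence or transience of stochastic process.~I,'' \emph{Journal of Mathematical Analysis and Applications}, vol.~1, 1960.

\bibitem{St}
A.~J. Stam, ``Some inequalities satisfied by the quantities of information of Fisher and Shannon,'' \emph{Information and Control}, vol.~2, 1959.

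\bibitem{Ch}
G.~S. Chirikjian, ``Rate of entropy production in stochastic mechanical systems,'' arXiv:2111.13930, 2021.

\bibitem{BBP}
J.~Bedrossian, A.~Blumenthal, and S.~Punshon-Smith, ``A regularity method for lower bounds on the Lyapunov exponent for stochastic differential equations,'' \emph{Inventiones Mathematicae}, vol.~227, 2022.

\bibitem{CRS}
B.~Coppi, M.~N. Rosenbluth, and R.~N. Sudan, ``Nonlinear interactions of positive and negative energy modes in rarefied plasmas~(I),'' \emph{Annals of Physics}, vol.~55, 1969.

\bibitem{Kh}
R.~Khasminskii, \emph{Stochastic Stability of Differential Equations}, 2nd~ed. Springer, 2012.

\bibitem{Fe}
W.~Feller, \emph{An Introduction to Probability Theory and Its Applications}, vol.~II, 2nd~ed. Wiley, 1971.

\bibitem{Sc}
T.~J. Schaefer, ``The complexity of satisfiability problems,'' in \emph{Proceedings of the Tenth Annual ACM Symposium on Theory of Computing}, 1978.
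\end{thebibliography}
\end{document}
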